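\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\tilde{Y}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\allowdisplaybreaks

\begin{document}

\title{Cube-root fluctuations of locally stationary processes\\ whose approximations have prescribed laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
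We determine what the laws of the stationary approximations of a locally stationary process imply for the error in its global law of large numbers. If the approximations are Lipschitz in $L^p$, $p\geq2$, and satisfy uniform moment and $\theta$-weak dependence conditions, the error process is tight at the rate $N^{-1/3}$. Its limit points are centered, and their difference quotients have tails $O(r^{-3p}(\log r)^p)$. This description is exact. Every such process is a subsequential limit, even if the approximations must have the laws of a given L\'evy-driven state space model, provided that its long-run variance does not vanish and its driver has enough moments and either a Gaussian part or a uniform jump component. If instead all approximations are non-zero moving averages of one centered square integrable L\'evy process, uniform $\theta$-coefficients with $\sum_h\theta(h)^{1/2}<\infty$ guarantee the usual invariance principle if and only if that process has jumps.
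\end{abstract}

\section{Introduction}
\label{sec1}

Local stationarity, which goes back to Dahlhaus \cite{D1996}, compares a non-stationary process with a stationary one near each point of rescaled time. A model-free version was developed in discrete time by Dahlhaus, Richter and Wu \cite{DRW2019} and in continuous time by Stelzer and Str\"oh \cite{SS2021}. There, a sequence $Y_N$ comes with stationary processes $\Y_u$ that are Lipschitz in $u$ with respect to the $L^p$-norm and satisfy $Y_N(t)=\Y_t(Nt)+O(1/N)$.

A distinctive feature of \cite{SS2021}, and of the estimation theory built on it in \cite{S2021}, is that dependence enters only through the $\theta$-coefficients of each single process $\Y_u$. The dependence conditions therefore concern only the laws of these processes, which we call the \emph{frozen laws}. In this framework \cite{SS2021} gives central limit theorems on short windows and a global law of large numbers. The latter says that
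\begin{equation}\label{eq:SN}
S_N(t)=\int_0^t\big(Y_N(v)-E[\Y_v(0)]\big)\,dv
\end{equation}
tends to zero, without a rate. Gaussian limit theorems for long stretches of time are available in discrete time, see \cite{DRW2019,PR2020,PN2025,H2026,HR2026}. However, they put the dependence condition on the non-stationary process itself, or on a representation of all approximations by one sequence of innovations.

We ask which fluctuations of $S_N$ are compatible with given frozen laws. If, for instance, every $\Y_u$ is a standard Ornstein-Uhlenbeck process, one might expect $\sqrt N S_N$ to converge to a Brownian motion. It need not. Under a uniform version of the conditions of \cite{SS2021}, we show that $N^{1/3}S_N$ is tight and that every limit point $Z$ is centered and satisfies
\begin{equation}\label{eq:tail}
P\big(|Z(t)-Z(s)|>r(t-s)\big)\leq K\,\frac{(\log r)^p}{r^{3p}},\qquad r\geq e,\quad 0\leq s<t\leq1,
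\end{equation}
for some $K$. Our main result, Theorem \ref{thm:main}, is the converse. For the frozen laws of any L\'evy-driven model satisfying Assumption \ref{ass:L}, every centered continuous process with $Z(0)=0$ and (\ref{eq:tail}) is a limit point for some $Y_N$ with exactly these frozen laws. For $p=2$, the possible limit points of $N^{1/3}S_N(1)$ are thus precisely the centered laws with tails $O(r^{-6}\log^2r)$.

The construction uses a different copy of the L\'evy process for each $u$. We therefore also study moving averages of a single L\'evy process with possibly two-sided kernels, as in \cite{BSS2021} and \cite[Section 4]{SS2021}. For a Brownian driver, the error can still exceed any given sequence $o(N^{-1/3})$ along a subsequence. For a driver with jumps, a condition on the frozen $\theta$-coefficients alone gives the invariance principle.

Some earlier work is related in spirit. Normalized sums of ergodic stationary processes can have arbitrary limit laws \cite{TW2012}. In our setting, by contrast, every frozen process obeys the central limit theorem, and this is what produces the restriction (\ref{eq:tail}). The special role of Brownian motion reflects the classical fact that the phase of a linear filter is invisible in a Gaussian law but can be recovered from a non-Gaussian one \cite{LR1982}.

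Section \ref{sec2} fixes the framework and gives a central limit theorem for the frozen processes that is uniform in $u$. Section \ref{sec3} derives the restrictions on limit points. In Section \ref{sec4} we prove the converse and give an example that converges along the full sequence. Section \ref{sec5} treats a single driver and ends with the minimax rate for estimating a constant mean.

\subsection{Notation}
We write $\norm{\cdot}_p$ for the norms of $L^p(\Omega)$ and $L^p(\R)$, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. Further, $x_+=\max(x,0)$. The letter $c$ denotes positive constants that may change from line to line and do not depend on $N$, $u$ or time. Processes are taken to be measurable, and the probability space is enlarged when necessary. A limit point is a limit in distribution along a subsequence. For processes, convergence and tightness refer to $C[0,1]$ unless stated otherwise.

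\section{Locally stationary approximations and their frozen laws}
\label{sec2}

\subsection{Definitions and assumptions}
We use \cite[Definition 2.1]{SS2021} on the interval $[0,1]$ of rescaled time. The families we construct extend to $u>1$ by $\Y_u=\Y_1$. Throughout, $p\in[2,\infty)$.

\begin{Definition}\label{def:LS}
A family $\{\Y_u(t),t\in\R\}_{u\in[0,1]}$ of stationary ergodic processes, bounded in $L^p$, is a locally stationary approximation of the sequence $\{Y_N(t),t\in[0,1]\}_{N\in\N}$ for $p$ if, for some constant $C$ and all values of the arguments,
\begin{equation}\label{LS}\tag{LS}
\norm{\Y_u(t)-\Y_v(t)}_p\leq C|u-v|\quad\text{and}\quad\norm{Y_N(t)-\Y_t(Nt)}_p\leq C/N.
\end{equation}
\end{Definition}

We set $X_u=\Y_u-E[\Y_u(0)]$ and $Z_N=N^{1/3}S_N$, with $S_N$ from (\ref{eq:SN}).

The $\theta$-coefficient of a process $X$ at lag $h$ (see \cite{DD2003} and \cite[Definition 2.4]{SS2021}) is the supremum of $|Cov(F(X(t_1),\ldots,X(t_n)),G(X(t)))|$ over all $n$, all $t_1,\ldots,t_n\leq t-h$, all measurable $F$ with $|F|\leq1$ and all bounded $1$-Lipschitz $G$. The next assumption asks that the moment and dependence conditions of the central limit theorem in \cite[Section 3.2]{SS2021} hold uniformly in $u$.

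\begin{Assumption}\label{ass:A}
$\Y_u$ is a locally stationary approximation of $Y_N$ for $p$. For some $\varepsilon>0$ we have $\sup_uE|\Y_u(0)|^{2+\varepsilon}<\infty$, and the $\theta$-coefficients of all $\Y_u$ are bounded by a finite non-increasing function $\theta$ with $\sum_{h\geq1}h^{1/\varepsilon}\theta(h)<\infty$.
\end{Assumption}

\subsection{A uniform central limit theorem}
For fixed $u$, the following lemma is the continuous-time form of results in \cite{DR2000,DD2003}. We need $u$ to vary, so we give a proof, based on the projective quantity used in \cite{DR2000}.

\begin{Lemma}\label{lem:clt}
Under Assumption \ref{ass:A} there is $\bar\sigma\in(0,\infty)$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\norm{\int_0^TX_u(s)ds}_2\leq\bar\sigma\sqrt T$ for all $u$ and $T$.
\item If $u_n\to u$ and $T_n\to\infty$, then $T_n^{-1/2}\int_0^{T_n}X_{u_n}(s)ds$ converges in distribution to a centered normal law of variance at most $\bar\sigma^2$.
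\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\mathcal M_u=\sigma(X_u(s),s\leq0)$ and $\rho_u(h)=\norm{X_u(0)E[X_u(h)|\mathcal M_u]}_1$. Approximating the identity by $G$ and the sign of the conditional expectation by $F$ gives $\norm{E[X_u(h)|\mathcal M_u]}_1\leq\theta(h)$. Since $|xy|\one_{\{|x|>a\}}\leq x^2\one_{\{|x|>a\}}+y^2\one_{\{|y|>a\}}$, it follows that
\[
\rho_u(h)\leq a\theta(h)+2E\big[X_u(0)^2\one_{\{|X_u(0)|>a\}}\big].
\]
With $a=\eta h^{1/\varepsilon}$ and any $\eta>0$ we get
\[
\int_H^\infty\rho_u(h)dh\leq\eta\int_H^\infty h^{1/\varepsilon}\theta(h)dh+2\eta^{-\varepsilon}E|X_u(0)|^{2+\varepsilon}.
\]
Hence $\sup_u\int_H^\infty\rho_u$ is finite for $H=0$ and tends to zero as $H\to\infty$. The covariance $r_u(h)=E[X_u(0)X_u(h)]$ satisfies $|r_u|\leq\rho_u$. So (a) holds for any positive $\bar\sigma^2\geq2\sup_u\int_0^\infty\rho_u$, and $\sigma^2:=2\int_0^\infty r_u\leq\bar\sigma^2$.

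For (b), fix $z\in\R$. Put $e_n(s)=\exp(izT_n^{-1/2}\int_0^sX_{u_n})$ and $\phi_n(x)=E[e_n(xT_n)]$ for $x\in[0,1]$. Using $e_n(s)=1+izT_n^{-1/2}\int_0^sX_{u_n}e_n$ twice yields
\[
\phi_n(x)=1-z^2\int_0^{xT_n}\bigg(\frac1{T_n}\int_0^{xT_n-h}E\big[X_{u_n}(s)X_{u_n}(s+h)e_n(s)\big]ds\bigg)dh.
\]
The bracket is bounded in modulus by $\rho_{u_n}(h)$. We claim that for fixed $h$ it equals $r_u(h)\int_0^x\phi_n+o(1)$.

By (\ref{LS}) we may replace $u_n$ by $u$ in the first two factors. It remains to treat the time average of $E[V(s)e_n(s)]$, where $V(s)=X_u(s)X_u(s+h)-r_u(h)$. On consecutive intervals of length $R$, replace $e_n$ by its value at the left endpoint. The error tends to zero, because $V$ is uniformly integrable, $|e_n|=1$ and $\sup_{|s-s'|\leq R}\norm{e_n(s)-e_n(s')}_1\to0$. What is left is at most $\norm{R^{-1}\int_0^RV}_1+o(1)$, and this is small for large $R$ by the ergodic theorem. The claim follows.

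Consequently $\phi_n(x)-1+\frac12z^2\sigma^2\int_0^x\phi_n$ is uniformly bounded and tends to zero pointwise. Gronwall's inequality gives $\phi_n(1)\to e^{-z^2\sigma^2/2}$.
\end{proof}

\section{Asymptotic results}
\label{sec3}

\subsection{Tightness and limit points}

\begin{Definition}
$\mathcal Z_p$ is the class of continuous processes $Z$ on $[0,1]$ with $Z(0)=0$ that satisfy (\ref{eq:tail}) for some $K<\infty$ and have $E[Z(t)]=0$ for all $t$.
\end{Definition}

\begin{Theorem}\label{thm:nec}
Under Assumption \ref{ass:A} we have $\sup_{N,t}\norm{Z_N(t)}_2<\infty$, the sequence $Z_N$ is tight, and all its limit points belong to $\mathcal Z_p$.
\end{Theorem}

\begin{proof}
Split $[s,t]$ into $n$ intervals $I_j$ of length $b=(t-s)/n$ with midpoints $u_j$. Let $G_j=(Nb)^{-1/2}\int_{NI_j}X_{u_j}(x)dx$ and $\bar G=n^{-1}\sum_jG_j$. By (\ref{LS}) and Lemma \ref{lem:clt}(a),
\begin{equation}\label{eq:dec}
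\frac{S_N(t)-S_N(s)}{t-s}=\frac{\bar G}{\sqrt{Nb}}+R,\qquad\norm{\bar G}_2\leq\bar\sigma,\quad\norm R_p\leq C\Big(b+\frac1N\Big).
\end{equation}
The choice $n=\lceil(t-s)N^{1/3}\rceil$ gives
\[
\norm{Z_N(t)-Z_N(s)}_2\leq c(t-s)+cN^{-1/6}(t-s)^{1/2}.
\]
This is at most $c(t-s)^{2/3}$ if $t-s\geq1/N$. If $t-s<1/N$, the same is true of the trivial bound $cN^{1/3}(t-s)$. The moment bound follows, and Kolmogorov's criterion gives tightness. Since $E[Z_N(t)]=O(N^{-2/3})$, every limit point $Z$ is centered.

Now fix $s<t$ and $r\geq e$. Put
\[
a=\bar\sigma\sqrt{6p\log r},\qquad\lambda=(8a/r)^2,\qquad n=\lceil(t-s)N^{1/3}/\lambda\rceil.
\]
Then $N^{1/3}b\to\lambda$ and $N^{1/3}(Nb)^{-1/2}\to r/(8a)$. For large $N$, (\ref{eq:dec}) therefore implies
\[
P\big(|Z_N(t)-Z_N(s)|>r(t-s)\big)\leq P(|\bar G|>2a)+P\big(N^{1/3}|R|>r/2\big).
\]
By convexity, $P(|\bar G|>2a)\leq a^{-1}\max_jE(|G_j|-a)_+$. By Lemma \ref{lem:clt}, uniform integrability and compactness of $[0,1]$, the upper limit of this bound is at most
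\[
a^{-1}\int_\R(\bar\sigma|x|-a)_+\varphi(x)dx\leq\frac{\bar\sigma}a\,e^{-a^2/(2\bar\sigma^2)}\leq r^{-3p}.
\]
By Markov's inequality, the upper limit of the second probability is at most
\[
(2C\lambda/r)^p=(768\,pC\bar\sigma^2)^p\,r^{-3p}(\log r)^p.
\]
The portmanteau theorem now gives (\ref{eq:tail}).
\end{proof}

In particular, limit points have all moments of order below $3p$, although $Y_N$ need not have them.

\subsection{Limits along the full sequence}
The class $\mathcal Z_p$ contains $Z(t)=t\zeta$ for a symmetric random sign $\zeta$. The next result therefore shows that a converse of Theorem \ref{thm:nec} has to allow subsequences.

\begin{Proposition}\label{prop:support}
Let Assumption \ref{ass:A} hold. If the full sequence $Z_N(1)$ converges in distribution, then the support of the limit is an interval, possibly a single point.
\end{Proposition}

\begin{proof}
For real $M\geq1$ let
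\[
A(M)=\int_0^1X_u(Mu)du=\frac1M\int_0^MX_{x/M}(x)dx.
\]
By (\ref{LS}) we have $\norm{A(N)-S_N(1)}_2\leq C/N$ and $\norm{A(M')-A(M)}_2\leq c(M'-M)/M$ for $M'>M$. Hence the processes $V_N(y)=N^{1/3}A(N+yN^{2/3})$ satisfy $\norm{V_N(y)-V_N(y')}_2\leq c|y-y'|$ and are tight in $C[0,\infty)$. Let $V$ be a limit point. Each $V(y)$ has the limit law of $Z_N(1)$. Integrating first in $y$ and using Lemma \ref{lem:clt}(a), we get
\[
\Big\lVert\frac1T\int_0^TV_N(y)dy\Big\rVert_2\leq N^{1/3}\int_0^1\frac{\bar\sigma\,du}{\sqrt{TN^{2/3}u}}=\frac{2\bar\sigma}{\sqrt T}.
\]
So the time averages of $V$ tend to zero in $L^2$.

Suppose that the support has a gap with mass on both sides, and pick $x\neq0$ inside the gap. The continuous process $V$ almost surely never crosses the gap. With positive probability it thus stays forever on the side of $x$ that does not contain $0$. This is a contradiction.
\end{proof}

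\section{Frozen laws of L\'evy-driven state space models}
\label{sec4}

\subsection{The main result}
Let $L$ be a two-sided L\'evy process with Gaussian variance $\Sigma\geq0$ and L\'evy measure $\nu$. We prescribe as frozen laws those of
\[
U_u(t)=\int_\R g(u,t-s)L(ds),\qquad u\in[0,1].
\]

\begin{Assumption}\label{ass:L}
\leavevmode
\begin{enumerate}[label=(L\arabic*)]
\item $L(1)$ is centered and belongs to $L^p\cap L^{2+\varepsilon}$ for some $\varepsilon>0$.
\item $\Sigma>0$, or $\nu$ dominates a positive multiple of Lebesgue measure on some open interval.
\item $g(u,s)=0$ for $s<0$. For some $\beta>0$ we have $|g(u,s)|\leq ce^{-\beta s}$ and $|g(u,s)-g(v,s)|\leq c|u-v|e^{-\beta s}$.
\item $w(u):=\int_\R g(u,s)ds\neq0$ for all $u\in[0,1]$.
\end{enumerate}
\end{Assumption}

Condition (L2) covers Brownian motion and the usual pure jump drivers, such as gamma, normal inverse Gaussian and tempered stable processes. The state space kernels $\one_{\{s\geq0\}}\mathbf B(u)'e^{\mathbf A(u)s}\mathbf C(u)$ of \cite[Section 5.3]{SS2021} satisfy (L3) if the coefficients are Lipschitz on $[0,1]$ and all eigenvalues of $\mathbf A(u)$ have negative real part. Condition (L4) says that the long-run variance of $U_u$ is positive, which is always so for Ornstein-Uhlenbeck processes.

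Each $U_u$ is ergodic \cite[Theorem 3.5]{FS2013}. For $q\geq2$ and $L(1)\in L^q$, Kunita's inequality \cite[Theorem 4.4.23]{A2009} gives $\norm{\int f\,dL}_q\leq c(\norm f_2+\norm f_q)$. So $U_u(t)$ is bounded in $L^p\cap L^{2+\varepsilon}$ and is Lipschitz in $u$ in $L^p$. The $\theta$-coefficients are at most $ce^{-\beta h}$, because $U_u(h)$ is within $ce^{-\beta h}$ in $L^2$ of a variable independent of the past before time $0$. Hence Assumption \ref{ass:A} holds for every locally stationary approximation with these frozen laws.

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass:L} hold. Let $Z\in\mathcal Z_p$, and let $(N_m)$ be an increasing sequence in $\N$ with $N_{m+1}/N_m\to\infty$. Then there is a family $\Y_u$ such that
\begin{enumerate}[label=(\alph*)]
\item for every $u\in[0,1]$ the process $\Y_u$ has the same law as $U_u$,
\item $\Y_u$ is a locally stationary approximation of $Y_N(t)=\Y_t(Nt)$ for $p$, and
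\item $Z_{N_m}$ converges in distribution to $Z$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}
Let Assumption \ref{ass:L} hold, and let $Y_N$ range over all sequences that have a locally stationary approximation for $p$ with the frozen laws of $U_u$. The limit points of $N^{1/3}S_N$ obtained in this way are exactly the laws of the processes in $\mathcal Z_p$. Those of $N^{1/3}S_N(1)$ are exactly the laws of centered variables $\zeta$ with $P(|\zeta|>r)=O(r^{-3p}(\log r)^p)$.
\end{Corollary}

\begin{proof}
Combine Theorems \ref{thm:nec} and \ref{thm:main}. For the second statement take $Z(t)=t\zeta$.
\end{proof}

The proof of Theorem \ref{thm:main} rests on the following observation. For each $u$, we bias the noise towards a prescribed random value, but only near time $Nu$ and without changing its law. The process $\Y_u$ meets this bias in one window of length about $N^{2/3}$. The process $\Y_t(Nt)$ travels with the window and meets the bias all the time.

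\subsection{Perturbations of the driving noise}
We first reduce the problem to independent normal variables.

\begin{Definition}
Let $\gamma=(\gamma_n)_{n\in\Z}$ be i.i.d.\ standard normal. Random variables $\Delta_u(n)$, $u\in[0,1]$, $n\in\Z$, that vanish for $n<0$ form an admissible perturbation if
\begin{enumerate}[label=(P\arabic*)]
\item $(\gamma_n+\Delta_u(n))_{n\in\Z}$ is i.i.d.\ standard normal for every $u$,
\item $\norm{\Delta_u(n)}_p\leq c(1+|n|)^{-1/3}$ and $\norm{\Delta_u(n)-\Delta_v(n)}_p\leq c|u-v|$, and
\item $\Delta_u(n)=\Delta_u(n-1)$ for all $u$ and all $n$ outside a deterministic set $\mathcal D\subset\N_0$ of density zero.
\end{enumerate}
\end{Definition}

For deterministic sets $E_N\subset\{0,\ldots,N\}$ with $|E_N|=o(N)$, (P2) gives
\begin{equation}\label{eq:sparse}
N^{-2/3}\sum_{n\in E_N}\norm{\Delta_{n/N}(n)}_p\leq cN^{-2/3}|E_N|^{2/3}\longrightarrow0.
\end{equation}

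\begin{Lemma}\label{lem:transfer}
Let Assumption \ref{ass:L} hold. There is $\kappa_L>0$, depending only on $L$, such that every admissible perturbation yields a family $\Y_u$ with properties (a) and (b) of Theorem \ref{thm:main} and
\[
Z_N(t)-\kappa_LN^{-2/3}\sum_{0\leq n<Nt}w(n/N)\Delta_{n/N}(n)\overset{L^1}{\longrightarrow}0,\qquad t\in[0,1].
\]
\end{Lemma}

\begin{proof}
We write $L(ds)=L'(ds)+\sum_nf(\gamma_n)\pi_n(ds)$, where $\pi_n$ is a measure on $[n,n+1)$ and $(L',(\pi_n))$ is independent of $\gamma$. This is done as follows.
\begin{itemize}
\item If $\Sigma>0$, let $\pi_n$ be Lebesgue measure and $f(x)=\sqrt\Sigma\,x$. This splits the Brownian part into its increments over unit intervals and independent bridges.
\item Otherwise, by (L2), $L$ has an independent compound Poisson summand whose jumps are uniform on an interval $[x_1,x_2]$. Let $\pi_n$ be the Dirac measure at its first jump time in $[n,n+1)$, or zero if there is none, and let $f=x_1+(x_2-x_1)\Phi$.
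\end{itemize}
In both cases $f'$ and $f''$ are bounded, the total masses $|\pi_n|\leq1$ are i.i.d., and $\kappa_L:=E|\pi_0|\,E[f'(\gamma_0)]>0$. We take $(L',(\pi_n))$ independent of $(\gamma,\Delta)$.

By (P1), replacing $\gamma$ by $\gamma+\Delta_u$ gives a copy $L_u$ of $L$. With $D_u(n)=f(\gamma_n+\Delta_u(n))-f(\gamma_n)$ we define
\begin{equation}\label{eq:Ydef}
\Y_u(t)=\int_\R g(u,t-s)L_u(ds)=U_u(t)+\sum_{n\geq0}D_u(n)\int g(u,t-s)\pi_n(ds).
\end{equation}
Then (a) holds. Since $D_u(n)$ inherits the bounds (P2), property (b) follows from (L3).

Insert (\ref{eq:Ydef}) into $S_N(t)=N^{-1}\int_0^{Nt}\Y_{x/N}(x)dx$. The first term gives $N^{-1}\int F\,dL$ with $F(s)=\int_0^{Nt}g(x/N,x-s)dx$. Since $\norm F_\infty\leq c$ and $\norm F_1\leq cN$, this is $O(N^{-1/2})$ in $L^2$.

In the second term only $n<Nt$ contribute. In the $x$-integral of the $n$th summand, replace the parameter $x/N$ by $n/N$ and then extend the integral to $\R$. By (L3) and (P2), the $L^1$-errors are at most $c/N$ and $ce^{-\beta(Nt-n)}$. Therefore
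\[
S_N(t)=\frac1N\sum_{0\leq n<Nt}w(n/N)\,|\pi_n|\,D_{n/N}(n)+O(N^{-1/2})\quad\text{in }L^1.
\]
Replacing $D_u(n)$ by $f'(\gamma_n)\Delta_u(n)$ costs at most $cN^{-1}\sum_{n<N}(1+n)^{-2/3}=O(N^{-2/3})$.

It remains to show that $N^{-2/3}\sum_{0\leq n<Nt}V_nA_n\to0$ in $L^1$, where $A_n=w(n/N)\Delta_{n/N}(n)$ and the variables $V_n=|\pi_n|f'(\gamma_n)-\kappa_L$ are i.i.d., bounded and centered. Cut the sum into blocks of a fixed length $h$. The blocks that meet $\mathcal D$ and the last incomplete block are negligible by (\ref{eq:sparse}). On any other block, with first index $n_0$, (P2) and (P3) give $\norm{A_n-A_{n_0}}_2\leq ch/N$. By the Cauchy-Schwarz inequality, the sum over this block has $L^1$-norm at most $c\sqrt h(1+n_0)^{-1/3}+ch^2/N$. After summing and multiplying by $N^{-2/3}$, the upper limit is at most $ch^{-1/2}$. Now let $h\to\infty$.
\end{proof}

\subsection{Two coupling lemmas}
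The first lemma moves a normal variable a long way on a rare event and keeps its law fixed. The cost is proportional to the probability of the event. Put $\kappa=\Phi(1)-\Phi(-1)$. We call $B$ a \emph{$q$-label} if $P(B=1)=P(B=-1)=q/2$ and $P(B=0)=1-q$.

\begin{Lemma}\label{lem:shift}
Let $M>0$ and $0<q\leq\frac13e^{-(M+1)^2/2}$. Let $\xi$ be standard normal and $B$ an independent $q$-label. There are measurable maps $T_y$, $y\in[0,M]$, such that the variables $\xi(y)=T_y(\xi,B)$ are standard normal, $\xi(0)=\xi$, and
\[
E[\xi(y)|B]=\kappa yB,\qquad E|\xi(y)-\xi(y')|^r\leq2q|y-y'|^r\quad\text{for all }r\geq1.
\]
\end{Lemma}

\begin{proof}
On $\{B\neq0\}$ set $\xi(y)=\xi+yB\one_{\{|\xi|\leq1\}}$. With $Q(x)=P(\xi\leq x,|\xi|\leq1)$, its distribution function given $B\neq0$ is
\[
H_y(x)=\Phi(x)-Q(x)+\tfrac12\big(Q(x-y)+Q(x+y)\big).
\]
Define
\[
F_y(x)=\frac{\Phi(x)-qH_y(x)}{1-q}=\Phi(x)+\frac q{1-q}\Big(Q(x)-\frac{Q(x-y)+Q(x+y)}2\Big).
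\]
The assumption on $q$ gives
\[
0\leq\frac q{1-q}Q'(x\pm y)\leq\frac32q\varphi(0)\one_{\{|x|\leq M+1\}}\leq\frac{\varphi(x)}2.
\]
So the Lipschitz function $(y,x)\mapsto F_y(x)$ satisfies $\partial_xF_y\geq\varphi/2\geq|\partial_yF_y|$ almost everywhere. Hence $F_y$ is the strictly increasing distribution function of a symmetric law, and $F_{y'}(x+|y-y'|)\geq F_y(x)$. In particular, $|F_y^{-1}-F_{y'}^{-1}|\leq|y-y'|$.

On $\{B=0\}$ set $\xi(y)=F_y^{-1}(\Phi(\xi))$. Then $\xi(0)=\xi$, and $\xi(y)$ has distribution function $qH_y+(1-q)F_y=\Phi$. The conditional mean is $\kappa yB$ by construction on $\{B\neq0\}$ and by symmetry on $\{B=0\}$. Finally, $|\xi(y)-\xi(y')|\leq|y-y'|$ and
\[
E|\xi(y)-\xi(y')|\leq q|y-y'|+(1-q)\int_\R|F_y-F_{y'}|\,dx\leq2q|y-y'|.
\]
Together these two bounds give the moment estimate.
\end{proof}

For $k\geq1$ put $q_k=(27^k\sqrt k)^{-p}$. Since $q_k\leq27^{-k}\leq\frac13e^{-2k}$, Lemma \ref{lem:shift} applies with $q=q_k$ and $M=\sqrt k$. We denote the resulting maps by $T^{(k)}_y$. For independent $q_k$-labels $B_k$, the series
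\[
\Xi=\sum_{k\geq1}3^k\sqrt k\,B_k
\]
converges in $L^2$. The second lemma shows that $\Xi$ is extremal for the tail condition (\ref{eq:tail}).

\begin{Lemma}\label{lem:convex}
For every $K$ there is $\eta>0$ with the following property. If $\zeta$ is centered, $P(|\zeta|>r)\leq Kr^{-3p}(\log r)^p$ for $r\geq e$, and $|a|\leq\eta$, then $\zeta$ can be coupled with the sequence $(B_k)$ so that $E[\Xi|\zeta]=a\zeta$.
\end{Lemma}

\begin{proof}
Let $r_k=3^k\sqrt k$. By independence and symmetry,
\[
P(\Xi\geq r_k)\geq q_k/4=r_k^{-3p}k^p/4.
\]
The ratios $r_{k+1}/r_k$ are bounded and $\log r_k\leq ck$. With $\tau(r)=(e+r)^{-3p}\log^p(e+r)$ we thus have $P(\Xi>r)\geq c_1\tau(r)$ for all $r\geq0$. Also $P(|\zeta|>r)\leq c_2\tau(r)$, where $c_2$ depends only on $K$ and $p$. Let $\eta=\min(1,c_1/c_2)$. For $r\geq0$,
\[
E(\pm a\zeta-r)_+\leq|a|\,E(|\zeta|-r)_+\leq c_1\int_r^\infty\tau\leq E(\Xi-r)_+.
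\]
Both variables are centered and $\Xi$ is symmetric, so $E(a\zeta-r)_+\leq E(\Xi-r)_+$ for all real $r$. Strassen's theorem \cite[Theorem 8]{St1965} states that this inequality, together with equality of the means, is equivalent to the existence of a coupling with $E[\Xi|a\zeta]=a\zeta$. For $a\neq0$ it remains to draw $(B_k)$ from its conditional law given $\Xi$. For $a=0$ take the independent coupling.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textit{Step 1: construction.}
We define $\Delta_u(n)$ in stages. Stage $m$ concerns $N_{m-1}\leq n<N_m$, and within it we write $N=N_m$. Let $\eta$ be the constant of Lemma \ref{lem:convex} for the constant $K$ of $Z$. Set
\[
\kappa'=\frac{\kappa\kappa_L}{9\sqrt2},\qquad\alpha=\big(\eta\kappa'\min_u|w(u)|\big)^2,
\]
and
\[
k_*=\lfloor\log_9N^{1/3}\rfloor,\qquad\ell=9^{k_*}\lfloor\alpha N^{2/3}9^{-k_*}\rfloor,\qquad d_k=9^{-k}\ell.
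\]
The $d_k$ are integers for $k\leq k_*$, and $\ell\leq\alpha N^{2/3}$. As $m\to\infty$ we have $\ell\sim\alpha N^{2/3}$, $k_*\to\infty$ and $d_{k_*}\to\infty$. We discard finitely many stages so that $k_*\geq1$ and $\ell\geq1$.

Consider the intervals $I_i=[i\ell,(i+1)\ell)$ contained in $[N_{m-1},N_m)$. For $1\leq k\leq k_*$, divide each of them into $9^{k-1}$ half-open \emph{cells of level $k$}, each of length $9d_k$. Such a cell $J$ consists of nine consecutive intervals $J^1,\ldots,J^9$ of length $d_k$. Put
\[
\psi_J(n)=\frac{\one_{J^3}(n)-\one_{J^7}(n)}{\sqrt{2d_k}},\qquad\xi_J=\sum_n\psi_J(n)\gamma_n.
\]
Each $\psi_J$ sums to zero and is constant on the cells of higher level. So the $\psi_J$ of all stages are orthonormal in $\ell^2(\Z)$, and the $\xi_J$ are i.i.d.\ standard normal. Let $\omega_J:\R\to[0,1]$ be the continuous function that equals $1$ on $J^2\cup J^3\cup J^4$, is affine on $J^1$ and on $J^5$, and vanishes elsewhere.

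Take a copy $Z^{(m)}$ of $Z$ and put
\[
\zeta_i=\frac N\ell\Big(Z^{(m)}\big(\tfrac{(i+1)\ell}N\big)-Z^{(m)}\big(\tfrac{i\ell}N\big)\Big),\qquad w_i=w(i\ell/N),\qquad a_i=\frac{\sqrt\ell}{\kappa'w_iN^{1/3}}.
\]
Then $|a_i|\leq\eta$, so Lemma \ref{lem:convex} applies to $\zeta_i$ and $a_i$. Given $Z^{(m)}$, draw the sequences $(B_{i,k})_{k\geq1}$ independently over $i$, each from its conditional law given $\zeta_i$ in that coupling. For each fixed $i$, the $B_{i,k}$ are then unconditionally independent $q_k$-labels, and $\Xi_i=\sum_k3^k\sqrt kB_{i,k}$ satisfies
\begin{equation}\label{eq:condmean}
E[\Xi_i|Z^{(m)}]=a_i\zeta_i.
\end{equation}
The copies and labels of different stages are taken independent of each other and of $\gamma$. For a cell $J\subset I_i$ of level $k$ let
\[
\delta_J(x)=T^{(k)}_{\sqrt k\,\omega_J(x)}(\xi_J,B_{i,k})-\xi_J,\qquad x\in\R.
\]
Finally, define
\[
\Delta_u(n)=\sum_m\ \sum_{J\text{ of stage }m}\psi_J(n)\,\delta_J(N_mu).
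\]
For a given $n$, at most one stage and at most one cell of each level contribute.

\medskip
\noindent\textit{Step 2: admissibility.}
Fix $u$. The cells of stage $m$ with $\omega_J(N_mu)\neq0$ all contain $N_mu$. Hence they lie in the same $I_i$ and have different levels. So the labels that are used at this $u$ are independent of each other and of $\gamma$. By Lemma \ref{lem:shift}, the variables $\xi_J+\delta_J(N_mu)$ of all stages are i.i.d.\ standard normal. They are also independent of $\gamma-\sum_J\psi_J\xi_J$. This proves (P1).

Let $J$ have level $k$ and $\psi_J(n)\neq0$. Since $(2d_k)^{-1/2}(2q_k)^{1/p}\sqrt k\leq\ell^{-3/2}d_k$, Lemma \ref{lem:shift} gives
\begin{equation}\label{eq:cell}
|\psi_J(n)|\,\norm{\delta_J(x)-\delta_J(x')}_p\leq\ell^{-3/2}d_k\,|\omega_J(x)-\omega_J(x')|.
\end{equation}
Taking $x'\notin J$ and summing over the levels gives $\norm{\Delta_u(n)}_p\leq\ell^{-1/2}\leq c(1+n)^{-1/3}$.

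For the Lipschitz bound, note that $d_k|\omega_J'|=\one_{J^1\cup J^5}$ almost everywhere. If $n\in J^3\cup J^7$ and $x$ is an interior point of $J^1\cup J^5$, then $d_k<|x-n|<9d_k$. For given $x$ and $n$, this is possible for at most one $k$. So for $u<v$, (\ref{eq:cell}) yields
\[
\norm{\Delta_u(n)-\Delta_v(n)}_p\leq\ell^{-3/2}\int_{Nu}^{Nv}\sum_{J:\,\psi_J(n)\neq0}\one_{J^1\cup J^5}(x)\,dx\leq\ell^{-3/2}N(v-u)\leq c(v-u).
\]
This proves (P2). The functions $\psi_J$ of stage $m$ change value only at multiples of $d_{k_*}$. Since $d_{k_*}\to\infty$ and only $O(\log n)$ stages meet $[0,n]$, (P3) holds as well. Lemma \ref{lem:transfer} now provides a family with properties (a) and (b).

\medskip
\noindent\textit{Step 3: the limit.}
Let $W_i=\sum_{n\in I_i}\Delta_{n/N}(n)$. On $J^7$ we have $\delta_J=0$. On $J^3$ the function $\delta_J$ has the constant value $\delta_J^*=T^{(k)}_{\sqrt k}(\xi_J,B_{i,k})-\xi_J$. Thus
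\[
W_i=\sum_{k\leq k_*}\sqrt{d_k/2}\sum_{J\subset I_i\text{ of level }k}\delta_J^*.
\]
Given all labels, the $\delta_J^*$ are independent with means $\kappa\sqrt kB_{i,k}$. Moreover, $E[(\delta_J^*)^2]\leq2kq_k$. Since $9^{k-1}\sqrt{d_k/2}=3^k\sqrt\ell/(9\sqrt2)$, it follows that
\[
\kappa_LW_i=\kappa'\sqrt\ell\,(\Xi_i-\Xi_i')+R_i,\qquad\Xi_i'=\sum_{k>k_*}3^k\sqrt kB_{i,k},
\]
where the $R_i$ are orthogonal and $E[R_i^2]\leq c\ell\sum_kkq_k\leq c\ell$. By the choice of $a_i$,
\[
\kappa_LN^{-2/3}w_iW_i=\frac\ell N\zeta_i+N^{-2/3}w_i\Big(\kappa'\sqrt\ell\,(\Xi_i-a_i\zeta_i)+R_i-\kappa'\sqrt\ell\,\Xi_i'\Big).
\]
Fix $t>0$ and sum over the at most $N/\ell$ intervals $I_i\subset[0,Nt)$ of stage $m$. By (\ref{eq:condmean}) and conditional independence, the variables $\Xi_i-a_i\zeta_i$ are orthogonal, with second moments at most $E[\Xi^2]$. So they and the $R_i$ contribute $O(N^{-1/6})$ in $L^2$. The $\Xi_i'$ contribute at most $cN^{1/3}\ell^{-1/2}\norm{\sum_{k>k_*}3^k\sqrt kB_k}_2$, which tends to zero. The terms $\ell\zeta_i/N$ telescope to $Z^{(m)}(t_m)-Z^{(m)}(s_m)$, where $s_m\to0$ and $t_m\to t$.

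At most $N_{m-1}+2\ell=o(N)$ indices $0\leq n<Nt$ lie outside these intervals, and they are negligible by (\ref{eq:sparse}). Replacing $w(n/N)$ by $w_i$ on each $I_i$ costs $O(\ell/N)$ in total. Lemma \ref{lem:transfer} and the continuity of $Z$ therefore give $Z_{N_m}(t)-Z^{(m)}(t)\to0$ in probability for every $t$. So the finite-dimensional distributions converge to those of $Z$. Tightness holds by Theorem \ref{thm:nec}, and (c) follows.\qed

\begin{Remark}
Some condition on the frozen laws is needed. If all $\Y_u$ are integer-valued, then (\ref{LS}) gives $P(\Y_u(t)\neq\Y_v(t))\leq C^2|u-v|^2$. Subdividing $[u,v]$ shows that $\Y_u(t)=\Y_v(t)$ almost surely. Under Assumption \ref{ass:A}, we then have $S_N(t)=O(N^{-1/2})$ in $L^2$.
\end{Remark}

\subsection{Convergence along the full sequence}
The rate $N^{-1/3}$ is not confined to sparse subsequences.

\begin{Proposition}\label{prop:full}
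Under Assumption \ref{ass:L} there is a family with properties (a) and (b) of Theorem \ref{thm:main} for which the full sequence $Z_N$ converges in distribution to a centered Gaussian process $Z$ with $Var(Z(t))>0$ for all $t>0$.
\end{Proposition}

\begin{proof}
Let $G$ be a Brownian moving average of variance one, independent of $\gamma$, whose kernel is smooth, non-negative and supported in $[0,1]$. For $j\geq0$ let $I_j=[j^3,(j+1)^3)$, whose length is $\ell_j\geq(j+1)^2$, and put $\xi_j=\ell_j^{-1/2}\sum_{n\in I_j}\gamma_n$. Set $\Delta_0=0$ and, for $u>0$,
\[
\Delta_u(n)=\ell_j^{-1/2}\Big((\cos(u^2)-1)\,\xi_j+\sin(u^2)\,G(ju^{-1/3})\Big),\qquad n\in I_j.
\]
The points $ju^{-1/3}$ are at least one apart, so the $G(ju^{-1/3})$ are i.i.d.\ standard normal. This gives (P1). The bracket is bounded in $L^p$ and continuous at $u=0$, and its $u$-derivative has norm at most $c(1+j)$. This gives (P2). Condition (P3) holds with $\mathcal D$ the set of cubes.

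In the sum of Lemma \ref{lem:transfer}, the terms containing $\xi_j$ have total variance $O(N^{-1/3})$. For $n\in I_j$, $n\geq1$ and $u=n/N$, we have
\[
ju^{-1/3}=N^{1/3}-\{n^{1/3}\}u^{-1/3}\qquad\text{and}\qquad N^{-2/3}\ell_j^{-1/2}=\frac{1+O(n^{-1/3})}{\sqrt3\,Nu^{1/3}},
\]
where $\{\cdot\}$ is the fractional part. By stationarity of $G$, dropping the shift $N^{1/3}$ does not change the joint law of the remaining terms. The points $(n/N,\{n^{1/3}\})$, $n<N$, become equidistributed in $[0,1]^2$. The map $(u,y)\mapsto w(u)u^{-1/3}\sin(u^2)G(-yu^{-1/3})$, set to zero at $u=0$, is continuous from $[0,1]^2$ to $L^2$. Hence the finite-dimensional distributions of $Z_N$ converge to those of
\[
Z(t)=\frac{\kappa_L}{\sqrt3}\int_0^tw(u)\sin(u^2)\int_{-u^{-1/3}}^0G(y)\,dy\,du.
\]
Its variance is positive for $t>0$, because $w$ has constant sign and $G$ has non-negative covariances. Tightness follows from Theorem \ref{thm:nec}.
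\end{proof}

\section{Moving averages of a single L\'evy process}
\label{sec5}

\subsection{A characterization of Brownian motion}
Definition \ref{def:LS} does not require the processes $\Y_u$ to be jointly stationary, and Section \ref{sec4} uses this freedom. We now remove it. In this section $L$ is any centered L\'evy process with $0<\Sigma_L:=Var(L(1))<\infty$, and kernels need not vanish on the negative half-line.

\begin{Assumption}\label{ass:M}
The family $\Y_u(t)=\int_\R g(u,t-s)L(ds)$, with $g(u,\cdot)\in L^2(\R)\setminus\{0\}$ for all $u\in[0,1]$, is a locally stationary approximation of $Y_N$ for $p=2$. The $\theta$-coefficients of all $\Y_u$ are bounded by a non-increasing function $\theta$ with $\sum_{h\geq1}\theta(h)^{1/2}<\infty$.
\end{Assumption}

By the Cauchy-Schwarz inequality, this summability follows from that in Assumption \ref{ass:A} when $\varepsilon<1$. By the isometry, (\ref{LS}) makes $u\mapsto g(u,\cdot)$ Lipschitz in $L^2(\R)$.

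\begin{Theorem}\label{thm:dich}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\nu\neq0$ and let Assumption \ref{ass:M} hold. Then every $g(u,\cdot)$ is integrable, and $\sqrt NS_N$ converges in distribution to $\sqrt{\Sigma_L}\int_0^\cdot w(u)\,dW(u)$, where $w(u)=\int_\R g(u,s)ds$ and $W$ is a standard Brownian motion.
\item Let $\nu=0$ and $0<r_N=o(N^{-1/3})$. Then there is a sequence $Y_N$ satisfying Assumption \ref{ass:M} such that all $\Y_u$ have the law of one Ornstein-Uhlenbeck process and $|S_N(1)|/r_N\to\infty$ in probability along a subsequence.
\end{enumerate}
\end{Theorem}

Part (a) rests on the fact that, in the presence of jumps, weak dependence forces the kernels to be localized uniformly in $u$. We read this off the bivariate characteristic functions, as is done in mixing criteria for infinitely divisible processes \cite{RZ1996,FS2013}.

\begin{Lemma}\label{lem:loc}
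If $\nu\neq0$ and Assumption \ref{ass:M} holds, then $a_k=\sup_u\int_k^{k+1}|g(u,s)|ds$ is summable over $k\in\Z$.
\end{Lemma}

\begin{proof}
Write $g=g(u,\cdot)$, and let $\phi$ be the characteristic function of $\Y_u(0)$. By the L\'evy-Khintchine formula, $E[e^{iz\Y_u(0)+iz'\Y_u(h)}]=\phi(z)\phi(z')e^{I}$, where
\[
I=-\Sigma zz'\int g(s)g(s+h)ds+\iint\big(e^{izxg(s)}-1\big)\big(e^{iz'xg(s+h)}-1\big)\nu(dx)ds.
\]
Let $h>0$ and $|z|,|z'|\leq z_0:=1/\sup_u\norm{\Y_u(0)}_2$. Then $|\phi(z)\phi(z')|\geq e^{-1}$ and $|I|\leq1$, so that $|e^I-1|\geq|I|/4$. Splitting the exponentials into sines and cosines gives $|\phi(z)\phi(z')(e^I-1)|\leq4z_0\theta(h)$. Hence $|I|\leq c\theta(h)$.

Now average $I$ over $(z,z')\in[-z_0,z_0]^2$. The Gaussian term vanishes. With $\chi(y)=1-\sin(y)/y\geq c\min(y^2,1)$ we obtain
\[
\iint\chi(z_0xg(s))\,\chi(z_0xg(s+h))\,\nu(dx)ds\leq c\theta(h).
\]
Restrict the integral to a set $\{|x|\geq x_0\}$, $x_0>0$, of positive $\nu$-measure. For $f_u=\min(g(u,\cdot)^2,1)$ this gives
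\[
\int f_u(s)f_u(s+h)ds\leq c\theta(|h|),\qquad h\neq0.
\]
The kernels form a compact subset of $L^2(\R)\setminus\{0\}$, so $\inf_u\int_{-R}^Rf_u>0$ for some $R$. For $|k|>R+1$ we have
\[
\int_{-R}^Rf_u\int_k^{k+1}f_u\leq\int_{k-R}^{k+1+R}\int f_u(s)f_u(s+h)\,ds\,dh\leq c\theta(|k|-R-1).
\]
Since $|g|\leq(1+|g|)\sqrt{f_u}$, the Cauchy-Schwarz inequality gives $a_k\leq c\theta(|k|-R-1)^{1/2}$ for these $k$. The remaining $a_k$ are at most $\sup_u\norm{g(u,\cdot)}_2$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:dich}.}
(a) Lemma \ref{lem:loc} plays the part of the uniform functional dependence condition in \cite[Theorem 2.9]{DRW2019}, and we conclude by the usual truncation argument. The lemma shows that $w$ is well defined and continuous. Put $\bar g(u,y)=\int_y^{y+1}g(u,x)dx$ and
\[
\zeta_{n,k}(u)=\int_{n-k-1}^{n-k}\bar g(u,n-s)L(ds).
\]
Then $\int_n^{n+1}\Y_u(x)dx=\sum_{k\in\Z}\zeta_{n,k}(u)$. By (\ref{LS}) and the uniform square integrability of the $\Y_u(x)$,
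\[
\sqrt NS_N(t)=N^{-1/2}\sum_{0\leq n<\lfloor Nt\rfloor}\ \sum_{k\in\Z}\zeta_{n,k}(n/N)+o_P(1)
\]
uniformly in $t$. For fixed $k$ the summands are centered and independent, with $L^2$-norm at most $c(a_k+a_{k+1})$. Let $H\in\N$ and $\epsilon_H=\sum_{|k|\geq H}a_k$. By Doob's inequality, the terms with $|k|>H$ contribute at most $c\epsilon_H$ to the $L^2$-norm of the supremum over $t$.

Regroup the other terms by $j=n-k$ and replace the parameter $n/N$ by $j/N$. This produces a bounded number of uniformly square integrable boundary terms and errors $O(1/N)$ per summand. Up to $o_P(1)$, uniformly in $t$, we obtain
\[
N^{-1/2}\sum_{0\leq j<\lfloor Nt\rfloor}\int_{j-1}^jw_H(j/N,j-s)L(ds),\qquad w_H(u,y)=\int_{y-H}^{y+H+1}g(u,x)dx.
\]
For $y\in[0,1]$ we have $|w_H(u,y)-w(u)|\leq\epsilon_H$. We apply Doob's inequality again and let $H\to\infty$. It follows that $\sqrt NS_N(t)$ is uniformly within $o_P(1)$ of
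\[
N^{-1/2}\sum_{0\leq j<\lfloor Nt\rfloor}w(j/N)\big(L(j)-L(j-1)\big).
\]
The invariance principle for independent summands under the Lindeberg condition gives the stated limit.

(b) Let $X$ be a moving average of the Brownian motion $L$ with kernel $g\in L^1(\R)\cap L^2(\R)$ and $\int g\neq0$. For a symmetric Borel set $\Lambda$, let $X^\Lambda$ be the moving average whose kernel has Fourier transform $\hat g\one_\Lambda$. Disjoint sets give independent stationary Gaussian processes. The function $\hat g$ is bounded and continuous with $\hat g(0)\neq0$. So for $\Lambda\subset[-\epsilon,\epsilon]$ of Lebesgue measure $|\Lambda|$ and small $\epsilon$,
\begin{equation}\label{eq:band}
Var(X^\Lambda(0))\geq c|\Lambda|,\qquad\norm{X^\Lambda(t)-X^\Lambda(s)}_2^2\leq c\epsilon^3(t-s)^2.
\end{equation}
Take $g(s)=e^{-s}\one_{\{s\geq0\}}$, for which (\ref{eq:band}) holds whenever $\epsilon\leq1$. Choose $0=N_0<N_1<N_2<\ldots$ with $r_{N_m}\leq2^{-m}N_m^{-1/3}$ for $m\geq1$. For $m\geq1$ put $\epsilon_m=2^{-m}N_m^{-2/3}$ and $\Lambda_m=\{\epsilon_{m+1}<|\lambda|\leq\epsilon_m\}$, and let $\Lambda_0=\{|\lambda|>\epsilon_1\}$. Define
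\[
\Y_u(t)=\sum_{m\geq0}X^{\Lambda_m}(t-N_mu),\qquad Y_N(t)=\Y_t(Nt).
\]
Each $\Y_u$ is a moving average of $L$ and has the law of $X$. By (\ref{eq:band}),
\[
\norm{\Y_u(t)-\Y_v(t)}_2^2\leq c(u-v)^2\sum_{m\geq1}N_m^2\epsilon_m^3\leq c(u-v)^2,
\]
so Assumption \ref{ass:M} holds. The variable $S_{N_m}(1)$ is the sum of $X^{\Lambda_m}(0)$ and an independent centered normal variable. It is therefore normal with variance at least $c\epsilon_m\geq c2^mr_{N_m}^2$, which proves the claim.\qed

\subsection{Estimation of a constant mean}
The time average is not to blame for the slow rate: no other estimator does better.

\begin{Proposition}
Let $\Sigma>0$ and $X(t)=\int_\R g(t-s)L(ds)$, where $g\in L^1(\R)\cap L^2(\R)$ and $\int g\neq0$. Fix $C>0$. For $\mu\in\R$, let $\mathcal P_\mu$ be the class of sequences that have a locally stationary approximation for $p=2$, with constant $C$, in which every $\Y_u$ has the law of $\mu+X$. There are $c_1,c_2>0$ such that for all $N$
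\[
c_1N^{-2/3}\leq\inf_{\hat\mu_N}\ \sup_{\mu\in\R}\ \sup_{\mathcal P_\mu}E[(\hat\mu_N-\mu)^2]\leq c_2N^{-2/3},
\]
where the infimum runs over all estimators based on $\{Y_N(t),t\in[0,1]\}$.
\end{Proposition}

\begin{proof}
We have $\norm{\int_0^TX}_2\leq\sqrt{\Sigma_LT}\norm g_1$. Apart from (\ref{LS}), this is all that (\ref{eq:dec}) requires. With $n=\lceil N^{1/3}\rceil$, (\ref{eq:dec}) gives the upper bound for $\hat\mu_N=\int_0^1Y_N(t)dt$.

For the lower bound fix $N$, and let $\Lambda=[-c_0N^{-2/3},c_0N^{-2/3}]$. Form $X^\Lambda$ as above from the Brownian part of $L$. Then $X'=X-X^\Lambda$ is stationary and independent of $X^\Lambda$. Hence
\[
\Y_u(t)=\mu+X'(t)+X^\Lambda(t-Nu)
\]
has the law of $\mu+X$ for every $u$. By (\ref{eq:band}), its Lipschitz constant is at most $C$ if $c_0$ is small, independently of $N$. So the sequence $Y_M(t)=\Y_t(Mt)$, $M\in\N$, belongs to $\mathcal P_\mu$. Its $N$th member is
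\[
Y_N(t)=\mu+X^\Lambda(0)+X'(Nt).
\]
Every estimator is thus a randomized estimator based on the single normal observation $\mu+X^\Lambda(0)$. The minimax risk in that problem equals the variance, which is at least $c_1N^{-2/3}$ by (\ref{eq:band}).
\end{proof}

\begin{Remark}
We have not characterized the limits that occur along the full sequence. By Propositions \ref{prop:support} and \ref{prop:full}, under Assumption \ref{ass:L} they form a non-trivial proper subclass of $\mathcal Z_p$. We also leave open which drivers outside (L2) admit Theorem \ref{thm:main}, and whether the kernels in Theorem \ref{thm:dich}(b) can be chosen one-sided.
\end{Remark}

\end{document}
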